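# Covering Minimum Spanning Trees under Dependent Vertex Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

Goemans and Vondrák proved that every weighted graph on $n$ vertices has a set of $O(n\log_b n+n)$ edges which, with high probability, contains the minimum spanning tree of a random induced subgraph. Here the vertices are kept independently with probability $p$, and $b=1/(1-p)$. We remove the independence assumption, and require only that each vertex set $S$ is entirely absent with probability at most $(1-p)^{|S|}$.

For $p\ge(\ln n)^{-1/2}$, a single set of $O(n\ln(2/p)\log_b n+n)$ edges works for all such distributions. This is optimal up to a constant factor, even if the distribution is known in advance. In particular, dependence costs only a constant factor when $p$ is bounded away from zero. For smaller $p$, our upper bound has an extra factor $\ln n$. For independent sampling and every $p$, we also construct a covering set of size $O(n\log_b n+n)$ in deterministic polynomial time, improving the deterministic bound $O(n^{3/2}\ln n)$ of Goemans and Vondrák.

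## 1 Introduction

A network is often optimized many times while only its set of working nodes changes. It then pays to discard in advance the links that will almost never be used. Such preprocessing needs a model of which nodes will be present, and the usual model treats them independently. But sites share power supplies, maintenance follows a schedule, and a machine may never run at the same time as its standby. The joint distribution is rarely known. We ask how much must be known about it in the case of the minimum spanning tree (MST).

Let $G=(V,E)$ be a simple weighted graph on $n\ge3$ vertices, with ties between weights broken by a fixed order. For $W\subseteq V$, let $MST(W)$ be the minimum spanning forest of $G[W]$. For $0<p<1$, let $b=1/(1-p)$, and let $V(p)$ contain each vertex independently with probability $p$. The main theorem of Goemans and Vondrák [5, Theorem 2.1] gives a set $Q$ of $e(c+1)n\log_b n+O(n)$ edges such that $Pr[MST(V(p))\subseteq Q]>1-n^{-c}$.

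We call a random set $W\subseteq V$ *$p$-reliable* if
$$Pr[W\cap S=\emptyset]\le(1-p)^{|S|}\qquad\text{for all } S\subseteq V.$$
In the language of threshold theory, the set of failed vertices is *spread*. Examples include $V(p)$, a uniform subset of any fixed size at least $pn$, any negatively associated distribution with marginals at least $p$, and all mixtures of these.

The covering set of [5] can fail almost surely in this model. Take a complete graph whose light edges form two cliques of size $n/2$ joined by a perfect matching. Under $V(1/2)$, a heavy edge is used with exponentially small probability, so for large $n$ that set contains no heavy edge. Now keep exactly one end of each matching edge, chosen by independent fair coins. This distribution is $1/2$-reliable, and its MST needs a heavy edge with probability $1-2^{1-n/2}$.

**Overview of results.** For $p\ge(\ln n)^{-1/2}$ and $c>0$, we prove that there is a set $Q$ with
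$$|Q|=O\big((c+\ln(2/p))\,n\log_b n+n\big)$$
such that $Pr[MST(W)\subseteq Q]>1-n^{-c}$ for *every* $p$-reliable $W$. The implied constant is absolute; see Theorem 2.1 and Corollary 2.1. In the two cases emphasized in [5], constant $p$ and $p=1-o(1)$, this is the same order as for independent sampling, although our constants are larger. For $p<(\ln n)^{-1/2}$, the statement holds with $\ln(2/p)\ln n$ in place of $\ln(2/p)$.

The factor $\ln(2/p)$ is necessary. In Section 4 we give, for $p\ge n^{-1/2}$, a graph and one $p$-reliable distribution that require $\Omega(n\ln(2/p)\log_b n)$ edges even for success probability $2/3$. For fixed $c$, the optimal size is thus determined up to a constant for $p\ge(\ln n)^{-1/2}$, and up to a factor $O(\ln n)$ for $n^{-1/2}\le p<(\ln n)^{-1/2}$.

The boosting lemma of [5] writes $V(p)$ as a union of independent samples, so it is unavailable here. We use a union bound instead. Every sufficiently dense graph contains a weak expander. We show that a typical vertex set inducing a disconnected subgraph of this expander must avoid one of a few large *witness* sets. The expander therefore stays connected with high probability, even without its heaviest edge, and that edge can be discarded.

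This argument proves existence only. For independent sampling, a weaker notion of expansion suffices, and it can be tested by maximum flows. This gives a deterministic polynomial-time construction of $O((c+1)n\log_b n+n)$ edges for every $p$ (Theorem 3.1). In [5] this size is reached by a Monte Carlo algorithm, and the deterministic bound reported there is $O(n^{3/2}\ln n)$. We treat only vertex failures.

**Literature discussion.** Sorkin, Steger and Zenklusen [15] settled the version of the problem in which a fixed number of vertices is deleted adversarially. Connectivity under independent vertex sampling was studied by Censor-Hillel, Ghaffari and Kuhn [3], and tight bounds were obtained with Giakkoupis and Haeupler [2]. Christoph, Hunter and Sudakov [4] recently gave another proof, and analogous results for nearly regular expanders. They also note that Karger's counting of edge cuts [7] has no known counterpart for vertex cuts. The two cliques above show that high vertex connectivity alone cannot suffice for us. The theorem of Park and Pham [13] turns statements about product measures into union bounds, but it divides the failure rate $1-p$ by a logarithmic factor, so it does not reach constant $p$.

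Several of our tools are borrowed. Lemma 2.1 combines Mader's argument for highly connected subgraphs [10] with the logarithmic potentials used to extract expanders [9, 11]. Our exploration adapts the container arguments of Kleitman and Winston [8] and Sapozhenko [14]. Section 3 uses the round-by-round merging of components from [2, 3], together with mixed vertex and edge cuts as in [6]. The lower bound is arranged along a hypercube, the standard obstruction to expander decompositions (see [1, 11]).

## 2 The upper bound for dependent vertex failures

Throughout this section, $d\ge2$ is an integer, $L=\ln n>1$ and $t=\lceil0.4d/L\rceil$. We write $N(v)$ and $N[v]$ for open and closed neighborhoods.

A graph $H$ on $\nu\le n$ vertices is an *expander* if it has minimum degree at least $2d$ and the following property. Whenever $T\subseteq X\subseteq V(H)$, $2d\le|X|\le2\nu/3$, and every vertex of $X\setminus T$ has fewer than $t$ neighbors outside $X$, we have
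$$|T|\ge\frac d4+\frac{|X|}{10L}.\tag{1}$$

**LEMMA 2.1.** *Every graph with $n$ vertices and more than $4dn$ edges has a subgraph $H_0$, with at least one edge, such that $H_0-e$ is an expander for each edge $e$ of $H_0$.*

*Proof.* Let
$$g(x)=2dx-\tfrac32d^2+\frac{2d}{L}\,x\ln x.$$
Among the subgraphs with $\nu\ge d$ vertices and more than $g(\nu)$ edges, choose $H_0$ with $\nu$ minimal. The whole graph qualifies, since $g(n)\le4dn$. As $g(d)>\binom d2$, we have $\nu>d$. By minimality, every degree in $H_0$ exceeds $g(\nu)-g(\nu-1)\ge2d$. So $H_0-e$ has minimum degree at least $2d$.

Let $T\subseteq X$ satisfy the hypotheses of (1) in $H_0-e$. If $T=X$, then (1) is clear. Otherwise put $Y=V(H_0)\setminus(X\setminus T)$. Then $X$ and $Y$ are proper subsets, $|Y|\ge\nu/3\ge d$, and $|X|+|Y|=\nu+|T|$. At most $(t-1)|X|+1$ edges of $H_0$ lie inside neither set. By minimality,
$$\begin{aligned}\frac{0.4d|X|}{L}+1&>g(\nu)-g(|X|)-g(|Y|)\\&=\tfrac32d^2-2d|T|+\frac{2d}{L}\Big(|X|\ln\frac{\nu}{|X|}+|Y|\ln\frac{\nu}{|Y|}-|T|\ln\nu\Big)\\&\ge\tfrac32d^2-4d|T|+\frac{0.8d|X|}{L},\end{aligned}$$
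using $\ln(3/2)>0.4$. Since $\frac32d^2-1\ge d^2$, this gives (1). ∎

Next, reliable sets satisfy a Chernoff bound. The argument is that of Panconesi and Srinivasan [12].

**LEMMA 2.2.** *If $W$ is $p$-reliable and $\Gamma$ is a fixed set of $k$ vertices, then*
$$Pr[\,|W\cap\Gamma|\le pk/4\,]\le b^{-k/8}.$$

*Proof.* Let $z=4b(1-p/4)>1$. Then
$$\mathbf E\big[z^{|\Gamma\setminus W|}\big]=\sum_{S\subseteq\Gamma}(z-1)^{|S|}Pr[W\cap S=\emptyset]\le(p+(1-p)z)^k=4^k.$$
By Markov's inequality, the probability in question is at most $(4z^{-(1-p/4)})^k$. Using $-(1-x)\ln(1-x)\le x$ and $p\le\ln b$, we get
$$\ln\big(4z^{-(1-p/4)}\big)\le\frac p4(1+\ln4)-\frac34\ln b\le-\frac18\ln b.\qquad∎$$

Now fix an expander $H$ and a probability $p$. Let
$$\kappa=\begin{cases}1&\text{if }p\ge L^{-1/2},\\ L&\text{otherwise,}\end{cases}\qquad\lambda=\ln\frac{16}{p},\qquad m=\Big\lceil\frac{pd}{8}\Big\rceil.$$
A vertex is *big* if its degree in $H$ is at least $4d/p$, and *small* otherwise. For each vertex $v$, fix a set $\Gamma(v)$ of $d$ neighbors that are all big or all small. This is possible because $v$ has at least $2d$ neighbors. A set $W\subseteq V(H)$ is *typical* if, for every $v$, it contains more than a $p/4$ fraction of $N(v)$ and more than a $p/4$ fraction of $\Gamma(v)$.

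Suppose that $W$ is typical and is partitioned into nonempty sets $A,B$ with no edge between them. Call the vertices of $W$ *live* and the others *dead*. We describe an exploration that identifies many dead vertices while meeting few live ones. It maintains sets $X,T$ with
$$X\cap B=\emptyset,\qquad T\subseteq X\setminus W.\tag{2}$$

To *test* a vertex is to ask whether it is live. To *scan* a set is to test its vertices in turn, skipping those already found dead, until a live one appears or the set is exhausted. All choices follow a fixed order on $V(H)$. Let $M$ denote the set of vertices having at least $d/2$ small neighbors in the current set $T$.

Start with $X=N[a]$ for some $a\in A$, and $T=\emptyset$. If $p\ge L^{-1/2}$, repeatedly make the first of the following moves that applies, and stop when neither does.

- **Move 1.** Some $y\notin X$ has at least $m$ neighbors in $X\setminus T$. Ask whether $y\in B$. If not, add $y$ to $X$. If so, add $m$ of these neighbors to $T$.
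- **Move 2.** Some $w\in X\setminus T$ has at least $t$ neighbors outside $X$. Test $w$, and if it is live, scan $N(w)\setminus X$. If this scan finds a live vertex $y$, make a *hop*:
  - *Short hop.* If $\Gamma(y)\setminus X$ contains at least $m$ vertices of $M$, add $N[y]$ to $X$.
  - *Long hop.* Otherwise, scan $\Gamma(y)\setminus(X\cup M)$ for a live vertex $y'$, and then $\Gamma(y')\setminus X$ for a live vertex $y''$. Add $N[y']\cup N[y'']$ to $X$.

  In all cases, finish by adding the vertices found dead to both $X$ and $T$. Within the move, $X$ and $M$ denote their values at its start.

If $p<L^{-1/2}$, use a single simpler move instead. While some $w\in X\setminus T$ has at least $t$ neighbors outside $X$, test it. Add $w$ to $T$ if it is dead, and add $N[w]$ to $X$ if it is live.

**LEMMA 2.3.** *The exploration is well defined, preserves (2), and terminates. If its final sets satisfy $|T|\le s$ and $|X|\le10Ls$, then at most $400\kappa Ls/d$ tests are answered "live".*

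*Proof.* By (2), every live vertex of $X$ lies in $A$. So a neighbor in $X$ of a vertex of $B$ is dead, which justifies Move 1. Also, whenever a closed neighborhood is added to $X$, its center is joined to $X\cap A$ by a path of live vertices. The center therefore lies in $A$, and its neighborhood misses $B$. Thus (2) is preserved.

In the simpler exploration, each move enlarges $X$ or $T$, and each live answer adds at least $t$ vertices to $X$. There are at most $|X|/t\le25L^2s/d$ live answers, as required.

Now let $p\ge L^{-1/2}$. When Move 2 is made, Move 1 does not apply. So every vertex outside $X$ has fewer than $pd/8$ neighbors in $X\setminus T$, and hence fewer than $pd/8$ live neighbors in $X$. In a long hop, $\Gamma(y)$ has more than $pd/4$ live vertices. Fewer than $pd/8$ of them lie in $X$, and fewer than $pd/8$ lie in $M\setminus X$. Hence $y'$ exists. Since $y'\notin X$, the same count shows that $y''$ exists.

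A long hop adds at least $d/3$ vertices to $X$. Indeed, suppose first that $\Gamma(y')$ consists of small vertices. Fewer than $d/2$ of them lie in $T$, because $y'\notin M$, and fewer than $d/8$ lie in $X\setminus T$. The rest are new. If instead $\Gamma(y')$ consists of big vertices, then $y''$ is big. It has more than $d$ live neighbors, and fewer than $d/8$ of them lie in $X$.

A short hop adds at least $m$ vertices of $M$ to $X$. Thus every move enlarges $X$ or $T$, and the exploration terminates. The set $M$ only grows, and counting the edges at small vertices of $T$ gives $|M|\le8|T|/p$. The number of hops is therefore at most
$$\frac{3|X|}{d}+\frac{|M|}{m}\le\frac{30Ls}{d}+\frac{64s}{p^2d}\le\frac{94Ls}{d}.$$
A move containing a hop has at most four live answers. Any other live answer is followed by an unsuccessful scan, which adds at least $t$ vertices to $T$. There are at most $s/t\le2.5Ls/d$ such answers. The total is below $400Ls/d$. ∎

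We can now show that few witnesses account for all typical disconnected sets. We assume that
$$d\ge10^4\,\kappa\lambda\log_b n.\tag{3}$$

**LEMMA 2.4.** *If $H$ is an expander and (3) holds, there is a family $\mathcal S$ of vertex sets with*
$$\sum_{S\in\mathcal S}(1-p)^{|S|}\le2b^{-d/8}$$
*such that every typical $W$ with $H[W]$ disconnected is disjoint from some $S\in\mathcal S$.*

*Proof.* A *run* consists of the starting vertex and the list of answers of a complete exploration, for some typical $W$ and some partition $A,B$. Let $\theta=b^{-1/16}$, and give the answers the following weights.

| Answer | dead | live | in $B$ | not in $B$ |
|---|---|---|---|---|
| Weight | $\theta$ | $1-\theta$ | $\theta^m$ | $1-\theta^m$ |

The weight of a run is $1/n$ times the product of the weights of its answers. The starting vertex and the answers so far determine $X$, $T$, whether the exploration has stopped, and the next question. So the weight of a run is at most the probability of producing it from a uniform starting vertex, with questions answered by independent biased coins. Distinct runs are disjoint events in this experiment. Hence the weights of all runs sum to at most $1$.

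We claim that
$$\text{if } s\ge d/4,\text{ a run ending with }|T|\le s\text{ and }|X|\le10Ls\text{ has weight at least }b^{-s/4}.\tag{4}$$
It suffices to show that each of the following four factors is at least $\theta^s$. Recall that (3) says $d\ln b\ge10^4\kappa\lambda L$.

- The factor $1/n$ is at least $\theta^{d/4}\ge\theta^s$.
- The answers "dead" and "in $B$" contribute exactly $\theta^{|T|}\ge\theta^s$.
- We have $1-\theta\ge p/16=e^{-\lambda}$. By Lemma 2.3, the live answers contribute at least $\exp(-400\kappa\lambda Ls/d)\ge b^{-s/25}\ge\theta^s$.
- The answer "not in $B$" occurs at most $|X|$ times, and only if $p\ge L^{-1/2}$. In that case
$$\theta^m\le e^{-pd\ln b/128}\le e^{-78\lambda\sqrt L}\le e^{-3\lambda-\sqrt L}\le\frac{p}{320L}.$$
So these answers contribute at least $\exp(-20Ls\,\theta^m)\ge e^{-ps/16}\ge\theta^s$.

This proves (4).

Given a typical $W$ with $H[W]$ disconnected, fix a partition $A,B$ as above. Explore once from $A$, and once with the roles of $A$ and $B$ exchanged. Let $(X_1,T_1)$ and $(X_2,T_2)$ be the results. We define a witness $S$, disjoint from $W$, in one of two ways.

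Suppose that $|X_i|\le2\nu/3$ for some $i$, and let $S=T_i$. We have $|X_i|\ge2d$. Since the exploration has stopped, (1) applies and gives $|S|\ge d/4$ and $|X_i|\le10L|S|$. By (4), $S$ is determined by a run of weight at least $b^{-|S|/4}$.

Otherwise, let $S=T_1\cup T_2\cup(X_1\cap X_2)$. This set is dead, because $X_1$ misses $B$ and $X_2$ misses $A$. Also $|S|>\nu/3>d/4$, so (4) applies to both runs with $s=|S|$. Thus $S$ is determined by an ordered pair of runs whose weights have product at least $b^{-|S|/2}$.

Let $\mathcal S$ be the family of all witnesses. Runs have total weight at most $1$, and so do ordered pairs of runs. Hence $\sum_{S\in\mathcal S}b^{-|S|/2}\le2$. Every witness has size at least $d/4$, and the lemma follows. ∎

**THEOREM 2.1.** *For every weighted graph $G$ on $n\ge3$ vertices and every integer $d\ge2$, there is a set $Q\subseteq E$ with $|Q|\le4dn$ such that*
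$$Pr[MST(W)\subseteq Q]>1-n^3(1-p)^{d/8}$$
*for every $p$ satisfying (3) and every $p$-reliable random set $W$.*

*Proof.* Start with $Q=E$. While $|Q|>4dn$, take a subgraph $H_0$ of $(V,Q)$ from Lemma 2.1, delete its heaviest edge $e$ from $Q$, and record the expander $H_e=H_0-e$. The final set $Q$ depends only on $G$ and $d$.

Suppose that a deleted edge $e$ belongs to $MST(W)$. Then both its ends lie in $W$, and no path of lighter edges joins them in $G[W]$. So $W\cap V(H_e)$ induces a disconnected subgraph of $H_e$. By Lemma 2.4, this set is either not typical or disjoint from a witness. The first event has probability at most $2nb^{-d/8}$ by Lemma 2.2. The second has probability at most $2b^{-d/8}$, because $W$ is $p$-reliable. Summing over the deleted edges,
$$Pr[MST(W)\not\subseteq Q]\le\binom n2(2n+2)\,b^{-d/8}<n^3b^{-d/8}.\qquad∎$$

Taking $d=\lceil(8c+10^4\kappa\lambda)\log_b n\rceil+1$ gives the form stated in the introduction.

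**COROLLARY 2.1.** *Let $0<p<1$ and $c>0$. Let $\kappa=1$ if $p\ge(\ln n)^{-1/2}$, and $\kappa=\ln n$ otherwise. Every weighted graph on $n\ge 3$ vertices has an edge set $Q$ with*
$$|Q|\le32c\,n\log_b n+O\big(\kappa\ln(2/p)\,n\log_b n+n\big)$$
*such that $Pr[MST(W)\subseteq Q]>1-n^{-c}$ for every $p$-reliable $W$.*

## 3 Deterministic construction of covering sets

We do not know how to find the subgraph of Lemma 2.1 in polynomial time. For independent sampling we can drop the logarithmic term from $g$, and the search then reduces to minimum cuts.

Fix an integer $d\ge12$. A graph on $\nu$ vertices is *dense* if $\nu\ge d$ and it has more than $d\nu-d^2/2$ edges. This forces $\nu>d$. A *split* of a graph is a partition $(A,S,B)$ of its vertices, with empty parts allowed, such that $N(x)\subseteq A\cup S$ and $N(y)\subseteq B\cup S$ for some vertices $x,y$. Its *cost* is $d|S|+e(A,B)$, where $e(A,B)$ counts the edges between $A$ and $B$. Moving vertices into $S$ turns a split into another split.

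The algorithm starts with $Q=E$ and repeats the following while $|Q|>dn$:

- Let $H=(V,Q)$.
- Apply the first available reduction below, until neither is available:
  - Delete from $H$ a vertex of degree at most $d$.
  - If $H$ has a split of cost at most $d^2/2$, replace $H$ by a dense graph among $H[A\cup S]$ and $H[B\cup S]$.
- Delete the heaviest edge of $H$ from $Q$.

The graph $H$ is dense initially, and the first reduction keeps it dense. In the second, $A\cup S$ and $B\cup S$ each have more than $d$ vertices, while $|S|\le d/2$. So $A$ and $B$ are nonempty, and both subgraphs are smaller than $H$. One of them is dense, since otherwise
$$|E(H)|\le d(\nu+|S|)-d^2+e(A,B)\le d\nu-d^2/2.$$

For given $x,y$, a cheapest split is found as follows. Replace each vertex $v$ by an arc $v^-v^+$ of capacity $d$ and a reverse arc of infinite capacity. Replace each edge $uv$ by arcs $u^+v^-$ and $v^+u^-$ of capacity $1$. The finite cuts separating $\{v^-:v\in N(x)\}$ from $\{v^+:v\in N(y)\}$ correspond to the splits for $x,y$, and capacity equals cost. The whole algorithm therefore needs at most $n^5$ maximum flow computations.

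**LEMMA 3.1.** *Let $H$ have at most $n$ vertices, minimum degree at least $d\ge12$, and no split of cost less than $d^2/3$. Keep each vertex independently with probability $p$. Then the induced subgraph has more than one component with probability at most $3nb^{-d/93}$.*

*Proof.* Let $q=1-e^{-1/d}$, so that $1/(d+1)\le q\le1/d$. Let $\tau=(d\ln b)/93$ and $r=\lfloor92\tau\rfloor$. Generate the sample as a union of independent sets: an initial one with sampling probability $p_0$, followed by $r$ rounds with probability $q$. Here $1-p_0=(1-p)e^{r/d}\le e^{-\tau/d}$. Except with probability $ne^{-\tau}$, every vertex has a neighbor in the initial set. Condition on such an initial set. Later rounds then create no new components.

Let $W$ be the current sample, and let $C\ne W$ be a component of $H[W]$. We claim that the next round joins $C$ to another component with probability at least $1/46$. Write $N(C)$ for the union of the neighborhoods of the vertices of $C$, and put
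$$S=N(C)\cap N(W\setminus C),\qquad A=N(C)\setminus S,\qquad B=N(W\setminus C)\setminus S.$$
This is a split. The component $C$ is joined to another if the round contains a vertex of $S$, or both ends of an edge between $A$ and $B$. If $|S|\ge d/6$, the first event has probability at least $1-e^{-1/6}>1/46$.

Otherwise, let $J$ be a maximal set of edges between $A$ and $B$ in which all degrees are at most $d$. Let $Z$ be the set of vertices of degree $d$ in $J$. Every edge between $A$ and $B$ that avoids $Z$ lies in $J$, and at least $d|Z|/2$ edges of $J$ meet $Z$. So moving $Z$ into $S$ gives a split of cost at most $d|S|+2|J|$. Hence $|J|\ge d^2/12$.

Let $Y$ count the edges of $J$ with both ends in the round. Then $\mu=\mathbf E[Y]=q^2|J|\ge12/169>1/15$, and
$$\mathbf E[Y^2]\le\mu^2+\mu+2d|J|q^3\le\mu^2+3\mu.$$
Therefore $Pr[Y>0]\ge\mu/(\mu+3)\ge1/46$, proving the claim.

The number of components falls by at least half the number of components that are joined to another. So each round multiplies the expected number of components in excess of one by at most $1-1/92$. After $r$ rounds this expectation is at most $ne^{-r/92}\le2ne^{-\tau}$. The total failure probability is at most $3ne^{-\tau}$. ∎

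**THEOREM 3.1.** *The algorithm runs in deterministic polynomial time and returns a set $Q$ with $|Q|\le dn$ such that, for every $0<p<1$,*
$$Pr[MST(V(p))\subseteq Q]>1-2n^3(1-p)^{d/93}.$$
*In particular, $d=\lceil93(c+4)\log_b n\rceil+12$ gives $|Q|=O((c+1)n\log_b n+n)$ and success probability greater than $1-n^{-c}$.*

*Proof.* Let $e$ be a deleted edge, and let $H$ be the graph from which it was chosen. Then $H-e$ has minimum degree at least $d$. A split of $H-e$ becomes a split of $H$ when both ends of $e$ are moved into $S$, and its cost grows by at most $2d$. So every split of $H-e$ costs more than $d^2/2-2d\ge d^2/3$.

If $e\in MST(V(p))$, then its ends lie in different components of the sampled subgraph of $H-e$. By Lemma 3.1, this has probability at most $3nb^{-d/93}$. Sum over the at most $\binom n2$ deleted edges. ∎

## 4 Lower bounds

Goemans and Vondrák [5, Lemma 5.1] give a weighted complete graph on which, for $p\ge1/2$, covering $MST(V(p))$ with probability bounded away from zero requires $(1-o(1))n\log_b n$ edges. Since $V(\max\{p,1/2\})$ is $p$-reliable, $\Omega(n\ln(2/p)\log_b n)$ edges are necessary whenever $p\ge1/25$. A tree with $W=V$ shows that $n-1$ edges are necessary for every $p$.

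It remains to obtain the factor $\ln(1/p)$ for small $p$. We first construct a bipartite graph of degree about $\ln(1/p)/p$ in which a $p$-reliable set can avoid spanning any edge. Let $s\ge2$ be even, $F=\mathbf F_2^s\setminus\{0\}$ and $k=|F|$. Let $K$ be the bipartite graph on two copies of $F$ in which $x$ and $y$ are adjacent if $\langle x,y\rangle=1$. It is regular of degree $2^{s-1}$. Let $\gamma=2^{-s/4-1}$.

**LEMMA 4.1.** *If $\ln b\le(s\ln2)/(8k)$, there is a $p$-reliable random set $I\subseteq V(K)$ that never spans an edge. It remains $p$-reliable if, independently with probability $\gamma$, it is replaced by the two ends of a prescribed edge.*

*Proof.* Let $U$ be a uniformly random subspace of dimension $s/2$. Let $I$ consist of the nonzero vectors of $U$ on the left and those of $U^\perp$ on the right. Then $I$ spans no edge, and $U^\perp$ has the same distribution as $U$.

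A nonzero vector lies in $U$ with probability $\rho=(2^{s/2}-1)/k$. Two distinct nonzero vectors both lie in $U$ with probability $\rho(2^{s/2}-2)/(k-1)\le\rho^2$. By the second moment inequality, $U$ misses $j$ given nonzero vectors with probability at most $1/(1+\rho j)$.

Any $S\subseteq V(K)$ has at least half its vertices on one side. Put $x=2^{-s|S|/(8k)}$, so that $2\gamma\le x\le b^{-|S|}$. Since $|S|\le2k$, Bernoulli's inequality gives
$$Pr[I\cap S=\emptyset]\le\frac1{1+\rho|S|/2}\le(1+\rho k)^{-|S|/(2k)}=x^2.$$
After the replacement, the probability of missing $S$ is at most $x^2+\gamma(1-x^2)\le x^2+x(1-x)=x$. ∎

**THEOREM 4.1.** *Let $n$ be sufficiently large and $n^{-1/2}\le p\le1/25$. There are a weighted graph on $n$ vertices and a $p$-reliable set $W$ such that every $Q$ with $Pr[MST(W)\subseteq Q]\ge2/3$ has*
$$|Q|=\Omega\big(n\ln(1/p)\log_b n\big).$$

*Proof.* Let $s$ be the largest even integer with $2^s/s\le\ln2/(8\ln b)$; the value $s=2$ qualifies. Then Lemma 4.1 applies, and
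$$k=\Theta(\ln(1/p)/p)=O(\sqrt n\ln n).$$
Let $\ell=\lfloor\frac12\log_2(n/k)\rfloor$. We have $\ell=\Theta(\ln n)$ and $\gamma2^\ell=\Omega(n^{1/2}k^{-3/4})\to\infty$.

Take the vertex set $\{0,1\}^{2\ell}\times F$, which has between $n/4$ and $n$ elements. Pad it to size $n$ with isolated vertices that always belong to $W$. For each $1\le i\le\ell$ and each pair $z,z'$ differing only in coordinate $i$, place a copy of $K$ between $\{z\}\times F$ and $\{z'\}\times F$. Its edges have *level* $i$. Choose distinct weights that increase with the level. All levels have the same size, and
$$|E|=\Theta(nk\ell)=\Theta(n\ln(1/p)\log_b n).$$

To generate $W$, choose a level $i$ uniformly. The copies of $K$ at level $i$ partition $\{0,1\}^{2\ell}\times F$. Group them into *blocks* according to coordinates $i+1,\dots,2\ell$. There are at least $2^\ell$ blocks. In each block, independently choose a uniform edge $e$ of level $i$. Then sample every copy of $K$ at level $i$ independently by Lemma 4.1, allowing the replacement only in the copies containing chosen edges. Given $i$ and the chosen edges, $W$ is a union of independent $p$-reliable sets on disjoint ground sets. It is therefore $p$-reliable, and remains so after averaging.

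Suppose that the replacement occurs in some block. Then $e$ is the only edge of level $i$ that $W$ spans in this block. A path of edges of level at most $i$ stays inside its block, and edges of lower level do not change coordinate $i$. So no lighter path joins the ends of $e$, and $e\in MST(W)$.

Now let $|Q|\le|E|/4$. At least half of the levels have at most half of their edges in $Q$. Condition on choosing such a level $i$, and let $f_j$ be the fraction of level-$i$ edges of block $j$ that are missing from $Q$. Then $\sum_jf_j\ge2^{\ell-1}$. Since the blocks are independent, the conditional probability that $MST(W)\subseteq Q$ is at most
$$\prod_j(1-\gamma f_j)\le e^{-\gamma2^{\ell-1}}=o(1).$$
Hence $Pr[MST(W)\subseteq Q]\le1/2+o(1)<2/3$. ∎
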